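# A One-Pass Recursion That Approximates Edit Distance Within a Subpolynomial Factor in Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper describes a randomized recursion that reads a sentence of at most $n$ words once, from left to right, and produces a sketch of $O(\log^2 n)$ bits. Words are assumed to have $O(\log n)$ bits. Suppose two fixed sentences are sketched separately with the same random seed. Then a weighted count of the differing bits is at least their Levenshtein distance with high probability, and at most $2^{O(\sqrt{\log n\log\log n})}$ times that distance in expectation. The memory, including the seed, is $2^{O(\sqrt{\log n\log\log n})}$ bits, and the time is polynomial. Alternatively, polylogarithmic memory gives the factor $n^\eta$ for any fixed $\eta>0$. To our knowledge, the best factor previously available in one pass with subpolynomial memory was about $\sqrt n$. On a word lattice, the recursion yields a few statistics, computed without a hypothesis, from which the Bayes Risk of any fixed hypothesis can be estimated within essentially the same factor.

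*Keywords:* Edit Distance, Streaming Algorithms, Sketching, Bayes Risk

## 1. Introduction

Minimum Bayes Risk (MBR) decoding scores a hypothesis $y$ by

$$\mathcal R(y)=\sum_x P(x)\,L(x,y),\tag{1}$$

where $P$ is a posterior distribution over sentences, usually given as a lattice, and $L$ is the Levenshtein distance. Xu, Povey, Mangu and Zhu [22] bound (1) by a forward recursion that keeps $|y|+1$ numbers at each lattice node and is run afresh for each hypothesis. They trace the difficulty of the problem to the non-local character of $L$, which they contrast with losses based on N-gram counts.

That contrast suggests a quantitative question. N-gram features are produced by a machine that reads one sentence once, remembers little, and never sees the other sentence. How well can such a machine approximate the Levenshtein distance? This is the problem of sketching the edit distance in a data stream.

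We show that subpolynomial memory suffices for a subpolynomial factor. The factor has the same form as that of the Ostrovsky–Rabani embedding [19], which has unrestricted access to the sentence. We assume nothing about repetitions in the sentences or about the size of their distance.

In Section 2 we describe previous work, and in Section 3 we state the result and outline the method. Sections 4 and 5 introduce notation, and Section 6 gives the recursion. In Section 7 we apply it to lattices, and in Section 8 we conclude. Appendices A and B analyze the components of the recursion, Appendix C proves the approximation bounds, and Appendix D proves the memory bound.

## 2. Sketching and Streaming Methods for Edit Distance

Ostrovsky and Rabani [19] embedded the edit distance into $\ell_1$ with distortion $2^{O(\sqrt{\log n\log\log n})}$. Their construction recursively embeds many overlapping substrings. It gives short sketches, but no way of computing them in one pass with small memory. Andoni and Onak [1] adapted it to approximate the distance in almost linear time, storing a vector for each position of the two strings.

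Chakraborty, Goldenberg and Koucký [9] gave a one-pass embedding that takes edit distance $k$ to Hamming distance between $k/2$ and $O(k^2)$ with constant probability. Combined with a Hamming sketch, it gives a factor $O(\sqrt n)$ in polylogarithmic memory. Distances up to $k$ can be recovered exactly from streaming sketches of size $k^{O(1)}\log^{O(1)}n$ [2], later reduced to $k^2\log^{O(1)}n$ [15, 3]. Koucký and Saks [16] obtained size $kn^{o(1)}$, using [19] as a subroutine. These sizes are polynomial in $n$ when the distance is.

Better factors are known for two related problems. If block moves are allowed at unit cost, a nearly logarithmic factor is possible in a stream [11]. If one string is available for random access, a constant factor is possible in memory $n^\eta$ [12]. Neither result applies to the Levenshtein distance when both strings are streamed.

## 3. Our Method

The sketch of a sentence $x$ is a bit vector $\sigma(x)$. Sketches are compared by

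$$\hat L(x,y)=\sum_j\beta_j\,|\sigma_j(x)-\sigma_j(y)|,\tag{2}$$

where the weights $\beta_j>0$ are fixed.

**Theorem 1.** *Fix a constant $c_0\ge1$, let $n$ be sufficiently large, and let $2\le B\le n$. There is a randomized algorithm that reads a sentence of at most $n$ words, each of $O(\log n)$ bits, once from left to right, and outputs a sketch of $O(\log^2n)$ bits. It uses time $n^{O(1)}$ and $B\log^{O(1)}n$ bits of memory, including its seed and all working space. For every fixed pair $x,y$, sketched with the same seed,*

$$\Pr[\hat L(x,y)\ge L(x,y)]\ge1-n^{-c_0},\qquad \mathbb E\,\hat L(x,y)\le D\,L(x,y),\tag{3}$$

*where $D=B(\log n)^{O(\log n/\log B)}$.*

**Corollary 1.** *For two such sentences, each read once and separately with a shared seed, the edit distance can be approximated with probability at least $1-1/n$:*

1. *within a factor $2^{O(\sqrt{\log n\log\log n})}$, using $2^{O(\sqrt{\log n\log\log n})}$ bits of memory;*
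2. *within a factor $n^\eta$, using $(\log n)^{O(1/\eta)}$ bits, for any fixed $0<\eta<1$.*

To obtain the corollary, take $B=2^{\sqrt{\log n\log\log n}}$ or $B=(\log n)^{C/\eta}$ with $C$ large. Report the minimum of $O(\log n)$ independent estimates. Each is at most $2DL$ with probability at least $1/2$, and with high probability none is below $L$.

By (3), $\mathbb E\hat L$ is an $\ell_1$ distance between $L/2$ and $DL$. A recent preprint [18] shows that the $\ell_1$ distortion of edit distance on binary strings is $2^{\Omega(\sqrt{\log n\log\log n})}$. Given that result, the first factor is optimal up to the constant in the exponent, among sketches satisfying (2) and (3) with any amount of memory. Our proofs do not use [18].

We now summarize the construction. As in [19, 1], we compute a signature for every substring of length $1,B,B^2,\dots$, and each level is computed from the previous one. The obstacle is storage, since one signature depends on polynomially many overlapping signatures below it.

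A natural remedy is to select a few anchor positions by their content, as in winnowing [21]. Every other position is then described by a fingerprint of the text at its anchor, together with its offset from that anchor. This fails for nearly periodic text. In a long run of one word with a few other words scattered through it, a single edit can move the anchor a long way and so change all the offsets. Exact periodicity can be handled with arithmetic progressions [20], but approximate periods need not form one progression.

Our solution is to record an offset $o$ only through a few phases $\alpha o \bmod 1$. We choose the frequencies $\alpha$ so that they nearly vanish on every approximate period, distinguish offsets that lead to very different text, and are stable under edits. Moving the anchor by an approximate period then hardly changes the signature. At the same time, a few frequencies describe the signatures of a whole interval of positions.

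Several tools are borrowed: coordinate sampling [17], min-wise selection [6], consistent rounding on trees [14, 10], random thresholds [7], and Bogolyubov's Fourier argument [4]. Lemma 1 is an approximate counterpart of the periodicity theorem of Fine and Wilf [13].

## 4. Levenshtein edit distance

The distance $L(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. It is a metric, and it is subadditive under concatenation.

We place a sentence at positions $1,2,\dots$ and fill all other integer positions with a padding symbol. Erasing the padding from two finite strings does not increase their distance. We write $x[i,j)$ for the words at positions $i,\dots,j-1$. Clearly

$$L\big(x[i,j),\,x[i+t,j+t)\big)\le2|t|.\tag{4}$$

If $s,s'$ have equal length, then

$$L\big(s[i,j),\,s'[i,j)\big)\le L(s,s').\tag{5}$$

To see this, let an optimal alignment match $s[i,j)$ with $s'[i',j')$. Its parts before and after this piece cost at least $|i-i'|$ and $|j-j'|$, which pays for changing $s'[i',j')$ into $s'[i,j)$.

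Two doubly infinite sequences are *neighbors* if, for some $e$ and some $t\in\{-1,0,1\}$, we have $y_p=x_p$ for $p<e$ and $y_p=x_{p+t}$ for $p>e$. Padded sentences that differ by one edit are neighbors.

We write $\|\cdot\|$ for distance to the nearest integer. A probability is *negligible* if it is at most $n^{-C}$, where $C$ can be made any constant by enlarging the constants in our parameters. Our union bounds cover at most a fixed power of $n$ events, with exponent independent of $C$. We assume that $B$ is a power of two, since rounding it down affects only constants.

## 5. Signatures and windows

Let $K=\lceil\log_Bn\rceil$ and $w_\ell=B^\ell$, so that $n\le w_K<n^2$. At level $\ell$, each position $i$ has a *signature*

$$z(i)=\big(z_R(i)\big)_{R=1,2,4,\dots,w_\ell}.$$

Its entry $z_R(i)$ is meant to identify $x[i,i+w_\ell)$ to within fewer than $R$ edits. At level zero we set $z_1(i)=x_i$. Signatures are compared by the metric

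$$T(z,z')=\sum_R R\cdot\mathbf 1[z_R\ne z'_R].$$

For one step of the recursion, write $w=w_\ell$ and $W=Bw$. Put $\mathcal D=[-W,7W)\cap\mathbb Z$. The *window* at position $c$ is the sequence of level-$\ell$ signatures

$$u^c=\big(z(c+p)\big)_{p\in\mathcal D}.$$

For windows $u,v$ and an integer lag $t$, define

$$d(u,v)=\frac1w\sum_{p\in\mathcal D}T(u_p,v_p),\qquad d_u(t)=\frac1w\sum_{p:\ p,\,p+t\in\mathcal D}T(u_p,u_{p+t}).$$

The metric $d$ has its nonzero values in $[1/w,16W]$. The quantity $d_u(t)=d_u(-t)$ measures how far $t$ is from being a period of $u$. The definitions give

$$|d_u(t)-d_v(t)|\le2d(u,v),\qquad d_{u^c}(t)\le d(u^c,u^{c+t}).\tag{6}$$

## 6. The recursion

We first describe the recursion with ideal random tables; Appendix D replaces them by a short seed. Different tables are independent, and each level has its own. The same tables are used at all positions and for all sentences.

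### 6.1. Fingerprints

Let $\kappa=\Theta(\log n)$ be an integer. For a precision $\rho>0$, sample each coordinate $(p,R)$ of a window independently with probability $\min\{1,\kappa R/(w\rho)\}$. The fingerprint $F_\rho(u)$ is an $O(\log n)$-bit random polynomial hash of the sampled entries of $u$.

We use the precisions $\rho_j=16W\cdot2^{-j}$ for $1\le j\le J$, and put $\rho_0=16W$. Here $J=O(\log n)$ is chosen so that $\rho_J<\min\{1/w,1/\Gamma\}$, with $\Gamma$ defined in Section 6.3.

### 6.2. Window selection

Each position $c$ defines a path in a tree. Its node at depth $j$ is

$$\nu_j(c)=\big(F_{\rho_1}(u^c),\dots,F_{\rho_j}(u^c)\big).$$

The *candidates* at time $i$ are the positions in $(i-W,i]$. Put $h=W/2$. The weight $\mu_\nu(i)$ of a node $\nu$ is the maximum, over intervals of $h$ consecutive candidates, of the number whose path passes through $\nu$.

At time $i$ the node $\nu$ holds the *tickets* $(\nu,1),\dots,(\nu,\mu_\nu(i))$. Every possible ticket has an independent uniform priority, which does not depend on time. Starting at the root, move repeatedly to the child that holds the ticket of least priority. Let $c(i)$ be the last candidate whose path ends at the leaf reached.

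### 6.3. Frequencies

Set

$$\epsilon=\frac1{400},\qquad q=n^3,\qquad\delta=\frac{\epsilon}{6\ln q},\qquad k=2\lceil\log_2q\rceil\left\lceil\frac{2\ln q}{\delta}\right\rceil.$$

Let $\Gamma$ be the least power of two exceeding $2+2k/\delta$, so that $\Gamma=O(\log^4n)$. Let $Q=\{0,1/q,\dots,(q-1)/q\}$, a group under addition modulo one.

Fix a precision $0<r\le W$. For a window $u$ and $\xi\in Q$, define

$$\omega_u(t)=\min\{d_u(t),|t|\},\qquad N_u(\xi)=\max_{|t|\le2W}\frac{\|\xi t\|}{1+\omega_u(t)/r}.$$

Draw $\theta$ uniformly from $[0,\epsilon]$, and give the members of $Q$ independent uniform priorities. Let $\xi(u)$ be the member of least priority in

$$\Xi_u(\theta)=\{\xi\in Q:N_u(\xi)\le\theta\}.$$

This set contains zero, so it is not empty.

The frequency needs a small correction. Let $e(t)\in(-\frac12,\frac12]$ be congruent to $\xi t$ modulo one, and put

$$\lambda(u,\xi)=\min\left\{\frac{10\epsilon}{W},\ \min_{W/2\le t\le W}\frac{e(t)+d_u(t)/r}{t}\right\}.\tag{7}$$

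The corrected frequency is $\alpha(u)=\xi(u)-\lambda(u,\xi(u))$.

### 6.4. The next signature

For each $R=1,2,4,\dots,W$ take $r=R/\Gamma$, which is one of the $\rho_j$. Make $m=\Theta(\log n)$ independent copies $\xi_g,\alpha_g$ of the construction of Section 6.3 at precision $r$. Draw independent uniform phases $\phi_g\in[0,1)$. With $u=u^{c(i)}$ and $o=i-c(i)$, the signature at the next level is

$$z^+_R(i)=\Big(F_r(u),\ \big(\xi_g(u),\ \big\lfloor16\,\big((\alpha_g(u)\,o+\phi_g)\bmod1\big)\big\rfloor\big)_{g=1}^m\Big).\tag{8}$$

We call the rounded phases *cells*. The *record* of position $i$ lists, for every $R$ and $g$,

$$F_r(u),\qquad\xi_g(u),\qquad\alpha_g(u),\qquad\alpha_g(u)\,c(i)\bmod1.$$

The signature is determined by the record, the position $i$ and the phases. The algorithm therefore stores a record only when it changes (Figure 1).

```
Advance(level, i):
1: Compute the tree paths of the candidates in (i-W, i] as needed,
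   reading the previous level from its stored records
2: Select c(i)                                      // Section 6.2
3: For each R and g, compute xi_g and alpha_g       // Section 6.3
4: If the record of i differs from that of i-1, store it with i
5: Discard records of the previous level that are no longer needed
```

*Figure 1: One step of the recursion*

The signature $z^+(i)$ reads the previous level only in $(i-2W,i+7W)$. Since $7W+14w\le14W$, induction gives the following *locality* property. Once the tables are fixed, the level-$\ell$ signature at $i$ is one and the same function, for all $i$, of the words at positions $i-14w_\ell,\dots,i+14w_\ell$.

### 6.5. The sketch

Take the level-$K$ signature at position 1. For each $R$, output $\kappa$ independent random parities of the binary encoding of $z_R(1)$, each with weight $8R/\kappa$. This gives $O(\log^2n)$ bits.

## 7. Bayes Risk on lattices and system combination

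Let $P$ be a distribution on sentences of at most $n$ words. For a fixed seed, let $\gamma_j$ be the posterior probability that $\sigma_j(x)=1$, and put

$$\hat{\mathcal R}(y)=\sum_j\beta_j\,|\gamma_j-\sigma_j(y)|=\sum_xP(x)\hat L(x,y).$$

**Corollary 2.** *For fixed $P$ and fixed $y$ of at most $n$ words, $\mathbb E\hat{\mathcal R}(y)\le D\,\mathcal R(y)$. Moreover, $\hat{\mathcal R}(y)\ge(1-1/n)\mathcal R(y)$ with probability at least $1-n^{1-c_0}$.*

*Proof.* The first claim follows by averaging (3). The terms of (1) for which $\hat L(x,y)<L(x,y)$ have expected total at most $n^{-c_0}\mathcal R(y)$. Markov's inequality gives the second claim. □

For a fixed seed, an algorithm with $M$ bits of memory is a deterministic automaton with $2^{O(M)}$ states. The forward algorithm on its product with a lattice computes all the $\gamma_j$ exactly, in $2^{O(M)}$ arithmetic operations per lattice arc. For the factor $n^\eta$ this is quasi-polynomial. For an N-best list, the $\gamma_j$ can be accumulated in one pass with $O(\log^2n)$ additional counters. Systems that share a seed are combined by averaging their statistics, as in [22], but here the statistics do not depend on a hypothesis.

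Corollary 2 concerns hypotheses chosen independently of the seed. It does not justify minimizing $\hat{\mathcal R}$ over all sentences. When the lattice and the hypothesis are both at hand, sampling estimates the risk much more accurately [8].

## 8. Conclusions

We have shown that a machine which reads each sentence once, with subpolynomial memory and no access to the other sentence, can approximate the Levenshtein distance within a subpolynomial factor. The main device is a short, stable description of position modulo the approximate periods of the text.

The result is asymptotic, and its polynomial running time and logarithmic factors are too large for use in a recognizer. We do not know whether the running time can be made almost linear, or whether polylogarithmic memory suffices for a subpolynomial factor.

## Appendix A. Lags and frequencies

We use the following *ordering rule*. Integers of absolute value at most $M$, with sum in $[0,M]$, can be ordered so that all partial sums lie in $[0,2M]$. While both signs remain, take a negative term if the current sum is at least $M$, and a positive term otherwise. Once only one sign remains, the sum moves monotonically to its final value.

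**Lemma 1.** *If $s=\sum_jt_j$, and $|s|$ and all $|t_j|$ are at most $2W$, then $d_u(s)\le2\sum_jd_u(t_j)$.*

*Proof.* By symmetry assume $s\ge0$. Order the terms so that the partial sums lie in $[0,4W]$. In the reverse order they lie in $[s-4W,s]$.

Suppose $p,p+s\in\mathcal D$. Walk from $p$ to $p+s$ in the first order if $p<3W$, and in the reverse order otherwise. The walk stays in $\mathcal D$. Apply the triangle inequality for $T$ along it and sum over $p$. Within each of the two classes of $p$, the step $t_j$ uses each pair of positions at most once. □

**Lemma 2.** *Suppose $N_u(\xi)\le\epsilon$, and write $\lambda=\lambda(u,\xi)$. Then:*

1. *$|\lambda|\le10\epsilon/W$ and $\|\xi-\lambda\|\le2/r$.*
2. *$\|(\xi-\lambda)t\|\le5d_u(t)/r$ for all $|t|\le W$.*
3. *$|\lambda-\lambda(v,\xi)|\le4d(u,v)/(rW)$ for every window $v$.*

*Proof.* Part 3 follows from (6) and (7). For the other parts, call $t$ *cheap* if $|t|\le W$ and $d_u(t)\le r$. We claim that cheap lags $t_j$ with sum in $[0,W]$ satisfy

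$$\Big|\sum_je(t_j)\Big|\le5\epsilon\Big(1+\sum_j\frac{d_u(t_j)}r\Big).\tag{A.1}$$

Order them with partial sums in $[0,2W]$. Cut the list into consecutive groups, closing a group as soon as its total cost $\sum d_u(t_j)$ reaches $r$. Each group costs at most $2r$, and there are at most $1+\sum_jd_u(t_j)/r$ groups.

A sum $s$ of consecutive terms within a group has $|s|\le2W$, and $d_u(s)\le4r$ by Lemma 1. Hence $|e(s)|\le5\epsilon$. If $t$ is the next term of the group, then $e(s)+e(t)-e(s+t)$ is an integer of absolute value at most $15\epsilon$, so it is zero. The values $e(t_j)$ in a group therefore add up to at most $5\epsilon$ in absolute value. This proves (A.1).

For a positive cheap $t$, let $I_t$ be the closed interval with center $e(t)/t$ and radius $5\epsilon d_u(t)/(rt)$. Given two such lags $t,t'$, apply (A.1) to $at'$ copies of $t$ and $at$ copies of $-t'$. Divide by $att'$ and let $a\to\infty$. This shows that $I_t$ and $I_{t'}$ intersect.

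Applying (A.1) to $\lfloor W/t\rfloor\ge W/(2t)$ copies of $t$ shows that $I_t$ also meets $[-10\epsilon/W,10\epsilon/W]$. Finitely many pairwise intersecting intervals have a common point. So there is $\lambda^*$ with $|\lambda^*|\le10\epsilon/W$ and

$$|e(t)-\lambda^*t|\le d_u(t)/r\qquad(1\le t\le W).\tag{A.2}$$

For cheap $t$ this holds because $\lambda^*\in I_t$. For the other $t$, the left side is less than one and the right side exceeds one.

By (7) and (A.2), $\lambda^*\le\lambda\le10\epsilon/W$. For $1\le t\le W$, put $t^+=t\lfloor W/t\rfloor\in[W/2,W]$. Then (7), (A.2) and Lemma 1 give

$$0\le\lambda-\lambda^*\le\frac{2d_u(t^+)}{rt^+}\le\frac{4d_u(t)}{rt}.$$

Together with (A.2) and symmetry in $t$, this proves part 2.

To finish part 1 it suffices to show $\|\xi\|\le1/r$. This is trivial for $r\le2$. Otherwise $\omega_u(t)\le t$ gives $\|\xi t\|\le2\epsilon$ for $1\le t\le r$. By induction $\|\xi t\|=t\|\xi\|$ in this range, so $\|\xi\|\le2\epsilon/\lfloor r\rfloor\le1/r$. □

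Below, $jA$ denotes the set of sums of $j$ members of $A$, with repetitions allowed.

**Lemma 3.** *Let $A\subseteq\mathbb Z_q$ be symmetric and contain zero. If $s\notin kA$, there is $\xi^*\in Q$ with $\|\xi^*s\|>1/4$ and $\|\xi^*t\|\le\delta$ for all $t\in A$.*

*Proof.* Since $|jA|\le q$, some $0\le j<\lceil2\ln q/\delta\rceil$ satisfies $|(j+1)A|\le(1+\delta)|jA|$. Put $S=jA$. For $t\in A$, the symmetric difference of $S$ and $S+t$ has at most $2\delta|S|$ elements.

Let $f(\xi)=|S|^{-1}\sum_{p\in S}\exp(2\pi\mathrm i\xi p)$, which is real. Then

$$4\|\xi t\|\,|f(\xi)|\le|\exp(2\pi\mathrm i\xi t)-1|\,|f(\xi)|\le2\delta\qquad(t\in A).$$

So every $\xi$ with $|f(\xi)|\ge1/2$ satisfies $\|\xi t\|\le\delta$ on $A$.

Let $a=2\lceil\log_2q\rceil$. Since $aS\subseteq kA$, we have $s\notin aS$, and Fourier inversion gives

$$\sum_{\xi\in Q}f(\xi)^a\cos(2\pi\xi s)=0.$$

The term $\xi=0$ equals one. The terms with $|f(\xi)|<1/2$ total less than one in absolute value. As $a$ is even, some $\xi^*$ with $|f(\xi^*)|\ge1/2$ has $\cos(2\pi\xi^*s)<0$. □

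**Lemma 4.** *Fix windows $u,v$, and let $A_u=\{t:|t|\le2W,\ \omega_u(t)\le r/\delta\}$.*

1. *$\Pr[\xi(u)\ne\xi(v)]\le O(\log n)\,d(u,v)/r$.*
2. *If $|s|<W$ and $s\notin kA_u$, then $\Pr[\|\xi(u)s\|>1/8]\ge1/4$.*

*Proof.* For $\theta\ge0$, the function $\ln|\Xi_u(\theta)|$ is nondecreasing with values in $[0,\ln q]$. For $\tau>0$, use $1-a\le-\ln a$ when $\theta\ge\tau$, and the trivial bound otherwise. Integration gives

$$\mathbb E\left[1-\frac{|\Xi_u(\theta-\tau)|}{|\Xi_u(\theta+\tau)|}\right]\le\frac{\tau+2\tau\ln q}{\epsilon}\le\frac{3\tau\ln q}{\epsilon}.\tag{A.3}$$

For part 1, assume $u\ne v$ and take $\tau=d(u,v)/r$. By (6), $|N_u-N_v|\le\tau$. Thus both $\Xi_u(\theta)$ and $\Xi_v(\theta)$ lie between $\Xi_u(\theta-\tau)$ and $\Xi_u(\theta+\tau)$. The two choices agree if the least priority in the largest of these sets belongs to the smallest. Now apply (A.3).

For part 2, note that $q>(2k+1)W$, so $s\notin kA_u$ also holds modulo $q$. Take $\xi^*$ from Lemma 3. Then $N_u(\xi^*)\le\delta$, because lags in $A_u$ have numerator at most $\delta$ and the others have denominator exceeding $1/\delta$.

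The function $N_u$ is subadditive. So for each $\xi\in\Xi_u(\theta-\delta)$, both $\xi$ and $\xi+\xi^*$ lie in $\Xi_u(\theta)$. At least one of them, multiplied by $s$, is farther than $1/8$ from an integer. Hence at least $|\Xi_u(\theta-\delta)|/2$ members of $\Xi_u(\theta)$ have this property. By (A.3) with $\tau=\delta$, their expected proportion is at least $1/4$. □

## Appendix B. Fingerprints and window selection

A *false match* is a pair of windows with $F_\rho(u)=F_\rho(v)$ and $d(u,v)>\rho$.

**Lemma 5.** *For fixed $u,v,\rho$, a false match has negligible probability, and $\Pr[F_\rho(u)\ne F_\rho(v)]\le\kappa\,d(u,v)/\rho$.*

*Proof.* The second claim is a union bound over the differing coordinates. If $d(u,v)>\rho$, then either some differing coordinate is always sampled, or their sampling probabilities sum to more than $\kappa$. All are missed with probability at most $\exp(-\kappa)$. A collision of the polynomial hash has negligible probability. □

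**Lemma 6.** *Fix the tree paths of all positions. Probabilities refer to the ticket priorities.*

1. *Suppose a second assignment of paths differs at depth $j$ for $n_j$ of the candidates at time $i$. The two selected paths first differ at depth $j$ with probability at most $4n_j/W$.*
2. *The leaves selected at times $i$ and $i+1$ differ with probability at most $4J/W$.*
3. *Except with negligible probability, the selected leaf changes $O(\log^6n)$ times in a given interval $I$ of $h$ times.*

*Proof.* The weights of the children of a node $\nu$ sum to at least $\mu_\nu$. So, given that $\nu$ is selected, any specified ticket of a child wins with probability at most $1/\mu_\nu$. The root has weight $h$, and by induction $\nu$ is selected with probability at most $\mu_\nu/h$.

*Part 1.* Suppose both selections reach $\nu$. They can separate only if the least priority in the union of their ticket sets belongs to the symmetric difference. This has probability at most $\sum_\chi|\mu_\chi-\mu'_\chi|/\mu_\nu$, where $\chi$ runs over the children of $\nu$. Multiply by $\mu_\nu/h$ and sum over $\nu$ at depth $j-1$. The weight differences at depth $j$ total at most $2n_j$, which gives the bound.

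*Part 2.* Call a ticket *new* at time $i$ if it is held at $i$ but not at $i-1$. Call it *expiring* if it is held at $i$ but not at $i+1$. A weight can increase only along the path of the newest candidate $i$, and then only by one. It can decrease only along the path of the oldest candidate $i-W+1$, again by one. Thus each depth has at most one new and one expiring ticket at any time.

If the selections at $i$ and $i+1$ first differ at depth $j$, then the winner at $i$ is expiring or the winner at $i+1$ is new. A specified ticket wins on the selected path with probability at most $1/h$. Summing over depths gives $2J/h$.

*Part 3.* We first consider one node $\nu$, whether or not it is selected. A ticket, once held, is held for at least $h+1$ consecutive times, because an interval witnessing it remains among the candidates that long. So a ticket held at $i\in I$ is held throughout the part of $I$ before $i$, or throughout the part after $i$.

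Take the tickets of the children of $\nu$ at the start of $I$, and order them by decreasing duration. A winner of the first kind has smaller priority than all its predecessors. There are at most $W$ tickets, so the number of such running minima is a sum of independent indicators with mean at most $1+\ln W$. The same holds with time reversed.

Consequently, except with negligible probability, every node has $O(\log n)$ distinct winning tickets during $I$. Call this event $\mathcal G$.

Let $X_j$ count the occurrences in $I$ of a new or expiring winner at depth $j$ of the selected path. The number of leaf changes is at most $\sum_jX_j$. Define

$$\Psi_j=\sum_{i\in I}\ \sum_{c\in\{i,\ i-W+1\}}\frac{\mathbf 1[\nu_j(c)\text{ is selected at time }i]}{\mu_{\nu_j(c)}(i)}.$$

Then $\Psi_0=2$. Condition on all priorities at depths up to $j$. The bound $1/\mu_\nu$ on the chance of a specified ticket gives

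$$\mathbb E X_{j+1}\le\Psi_j,\qquad\mathbb E\Psi_{j+1}\le\Psi_j.\tag{B.1}$$

Any one node contributes at most $2(1+\ln h)$ to the sum $\Psi$ at its depth. Indeed, on the $a$-th occasion in $I$ on which it contains the newest candidate, its weight is at least $a$. The same holds for the oldest candidate, counting backwards.

Group the terms of $X_{j+1}$ and $\Psi_{j+1}$ by their parent at depth $j$. Under our conditioning, different parents make independent contributions. A ticket is new at most once and expiring at most once in $I$. So on $\mathcal G$ each contribution is at most some $Y=O(\log^2n)$.

Truncate the contributions at $Y$, and apply Bernstein's inequality with (B.1). Except with negligible probability,

$$X_{j+1},\ \Psi_{j+1}\le(1+1/J)\Psi_j+O(JY\log n)$$

for all $j<J$. Hence $\Psi_j=O(J^2Y\log n)=O(\log^5n)$, and $\sum_jX_j=O(\log^6n)$. □

## Appendix C. Bounds for the approximated edit distance

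Superscripts on $z$ indicate the input sequence.

**Lemma 7.** *Fix two padded sentences. Except with negligible probability, the following holds for all choices of $x,y$ among them, including $x=y$. At every level $\ell$, for all $R$ and all $|i|,|j|\le15n^2-14w_\ell$,*

$$z^x_R(i)=z^y_R(j)\quad\Longrightarrow\quad L\big(x[i,i+w_\ell),\,y[j,j+w_\ell)\big)<R.$$

*Proof.* Consider the windows of both sentences at positions $|c|\le15n^2$, at all levels. Each level's windows are independent of the tables applied to them. By Lemmas 4 and 5, we may assume two things:

- There are no false matches among these windows.
- For each such window $u$, each precision $r$, and each $|s|<W$ outside $kA_u$, some $g$ has $\|\xi_g(u)s\|>1/8$.

We now argue by induction on the level. Level zero is immediate.

At level $\ell$, the claim implies that the distance between two blocks of length $w$ is at most twice the $T$-distance between their signatures. Cover $[0,W)$ by the blocks $[p,p+w)$ with $p$ in one residue class modulo $w$. Trim the end blocks using (5), and average over residue classes. This gives

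$$L\big(x[i,i+W),y[j,j+W)\big)\le\frac2w\sum_{-w<p<W}T\big(z^x(i+p),z^y(j+p)\big).\tag{C.1}$$

The level-$\ell$ signatures used below lie within $7W$ of the positions under consideration, so the induction hypothesis covers them.

Suppose the entries (8) agree at position $i$ of $x$ and position $j$ of $y$. Let the selected windows be $u,v$, at positions $c,c'$, with offsets $o,o'\in[0,W)$. Since the fingerprints agree, $d(u,v)\le r$. By (C.1),

$$L\big(x[c+o',c+o'+W),\,y[j,j+W)\big)\le2r.\tag{C.2}$$

The frequencies and cells also agree. By Lemma 2(1), every $g$ satisfies

$$\|\xi_g(u)(o-o')\|\le\tfrac1{16}+20\epsilon<\tfrac18.$$

Hence $|o-o'|$ is a sum of $k$ members of $A_u$. By the ordering rule, these form a walk between $o$ and $o'$ that stays in $[0,5W)$.

Move the block $x[c+p,c+p+W)$ along this walk. A step $t$ changes it by at most $2|t|$ edits, by (4). It also changes it by at most $2d_u(t)$ edits, by (C.1), since all the signatures involved lie in $u$. Each step therefore costs at most $2r/\delta$. Adding (C.2), the total is at most $2r+2kr/\delta<\Gamma r=R$. □

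**Lemma 8.** *If the same leaf is selected at $i$ and $i+1$, and there are no false matches among their candidates, then the two records coincide. Moreover, there is $b=O(\log^5n)$ such that at every level*

$$\Pr[z_R(i)\ne z_R(i+1)]\le b/R.$$

*Proof.* Under the first hypothesis, the two selected windows are at distance at most $\rho_J<1/w$, so both equal some $u$. The lag $t=c(i+1)-c(i)$ has $|t|\le W$, and $d_u(t)=0$ by (6). By Lemma 2(2), each $\alpha_g(u)t$ is an integer. Thus the records coincide.

In that case each phase advances by $\alpha_g(u)$ modulo one. By Lemma 2(1), the corresponding cell changes with probability at most $32/r$ over $\phi_g$. Lemma 6(2) now bounds the probability of any change by

$$4J/W+32m\Gamma/R$$

plus a negligible term. Since $R\le W$, the claim follows. At level zero it is trivial. □

The constant $b$ does not grow with the level. This is why the factor $B$ is paid only once in the next lemma.

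**Lemma 9.** *For neighbors $x,y$, the level-$\ell$ signatures satisfy*

$$\Pr[z^x_R(i)\ne z^y_R(i)]\le a_\ell/R$$

*for all $i$ and $R$, where $a_0=1$ and $a_{\ell+1}=O(\log^9n)\,(a_\ell+Bb)$.*

*Proof.* Level zero is trivial. Given level $\ell$, put

$$\Delta=\frac1w\sum_{i-2W<p<i+7W}T\big(z^x(p),z^y(p)\big).$$

At most $29w$ positions are within $14w$ of the edit, and for these we use the induction hypothesis. At every other position, locality shows that $z^y(p)$ is $z^x(p)$ or $z^x(p\pm1)$, and Lemma 8 applies. Therefore

$$\mathbb E\Delta\le O(\log n)\,(29a_\ell+9Bb).\tag{C.3}$$

Now condition on level $\ell$. For each candidate $c$, the windows of $x$ and $y$ at $c$ are at distance at most $\Delta$. Lemma 5 gives $\mathbb En_j\le2W\kappa\Delta/\rho_j$. By Lemma 6(1), the selected paths first differ at depth $j$ with probability at most $8\kappa\Delta/\rho_j$.

Let $u,v$ be the selected windows, at positions $c,c'$. In the absence of false matches, a first difference at depth $j$ implies $d(u,v)\le2\rho_j$, and equal leaves imply $u=v$. So, up to negligible terms,

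$$\mathbb E\,d(u,v)\le16J\kappa\Delta,\qquad\Pr[F_r(u)\ne F_r(v)]\le16\kappa\Delta/r.\tag{C.4}$$

Put $t=c'-c$. By (6) and the triangle inequality, $d_u(t)\le d(u,v)+\Delta$. Thus the displacement of the anchor is an approximate period.

Condition also on the selections. By Lemma 4(1), $\xi_g(u)\ne\xi_g(v)$ with probability $O(\log n)\,d(u,v)/r$. If they agree, Lemma 2 gives

$$\begin{aligned}\|\alpha_g(u)(i-c)-\alpha_g(v)(i-c')\|&\le\|\alpha_g(u)t\|+W|\alpha_g(u)-\alpha_g(v)|\\&\le\frac{9d(u,v)+5\Delta}{r}.\end{aligned}$$

The cells then differ with probability at most 16 times this amount.

Summing over $g$ and using (C.4), the entries (8) differ with probability $O(\log^4n)\Delta/r=O(\log^8n)\Delta/R$, plus a negligible term. Since $R<n^2$, that term is absorbed when we apply (C.3). □

*Proof of Theorem 1: approximation bounds.* Let $T^*$ be the distance between the level-$K$ signatures of $x$ and $y$ at position 1. The block starting there contains the whole sentence. By Lemma 7, $L(x,y)\le2T^*$ except with negligible probability.

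If two entries differ, at least a quarter of their $\kappa$ parities differ, again except with negligible probability. Then $\hat L(x,y)\ge2T^*\ge L(x,y)$.

In the other direction, $\hat L(x,y)\le8T^*$ always holds. Apply Lemma 9 and the triangle inequality along a shortest sequence of edits. This gives

$$\mathbb E\hat L(x,y)\le O(\log n)\,a_K\,L(x,y).$$

Finally, $a_K\le B(\log n)^{O(K)}$ and $K=O(\log n/\log B)$. □

## Appendix D. Memory and random bits

### Appendix D.1. Memory

Run the levels as a pipeline, supplying padding before and after the sentence. A level computes its signature at $i$ once the previous level has reached $i+7W-1$. By locality, only positions in $[-15n^2,15n^2]$ are needed.

Level $\ell$ must retain its last $9Bw_\ell$ signatures. At level zero these are $9B$ words. At higher levels they span $O(B)$ intervals of length $w_\ell/2$. By Lemmas 6(3) and 8, they are described by $O(B\log^6n)$ records. A union bound makes this true at all times and levels, except with negligible probability. If the limit is exceeded, the algorithm outputs the zero sketch. Since $\hat L\le16n^2$, and equal sentences always have equal sketches, (3) is unaffected.

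Every number in a record is a rational with $O(\log n)$ bits, so a record has $O(\log^3n)$ bits. All levels together therefore store $O(B\log^{10}n)$ bits.

Any signature of the previous level can be evaluated directly from its record, without recursion. Each quantity in Section 6 is obtained from such signatures by a bounded number of nested loops over polynomial ranges. Recomputing intermediate values when needed takes polynomial time and polylogarithmic working space.

### Appendix D.2. Random bits

Truncate all priorities, thresholds $\theta$ and phases $\phi_g$ to $O(\log n)$ bits, and break ties in a fixed order. Ties among the polynomially many relevant priorities have negligible probability. Each event in our estimates depends on a threshold or phase only through its position among polynomially many breakpoints. So truncation changes each probability negligibly.

The thresholds, phases, polynomial hashes and parity vectors occupy polylogarithmic space, and we store them explicitly. There remain the tables for coordinate sampling, ticket priorities and frequency priorities. There are polylogarithmically many such tables, each with indices of $O(\log^2n)$ bits.

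We use Braverman's theorem [5]. For each fixed depth there is a constant $C'$ with the following property. If a Boolean circuit with unbounded fan-in has that depth and size $s$, then replacing independent uniform input bits by $(\log(s/\zeta))^{C'}$-wise independent uniform bits changes its acceptance probability by at most $\zeta$.

The tables enter our proofs only through Lemmas 4, 5 and 6, with the other randomness fixed. The events in those lemmas have constant-depth circuits of size $2^{\log^{O(1)}n}$ in the bits of the relevant table:

- In Lemma 5, the event is that some coordinate of a fixed set is sampled.
- In Lemma 4, with $\theta$ fixed, the statement $\xi(u)=\xi$ is a conjunction of polynomially many comparisons of $O(\log n)$-bit numbers. Each event is a disjunction over one or two selected frequencies.
- In Lemma 6, specifying the $J$ winning tickets at one time gives a similar conjunction. Each event is a disjunction over the winning tickets at polylogarithmically many times. For part 3, it suffices to list one more change than the permitted number.

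We can therefore generate each table from its own polylogarithmically independent family, using a random polynomial over a binary field. The seeds have polylogarithmic total length, and entries can be evaluated in polylogarithmic space.

Each estimate in Lemmas 4, 5 and 6 acquires only a negligible additive error. In Appendix C these errors are multiplied by fixed powers of $n$. They are absorbed at each level, because the bounds $b/R$ and $a_\ell/R$ are at least $n^{-2}$. This completes the proof of Theorem 1. □

## References

[1] Andoni, A., Onak, K., 2009. Approximating edit distance in near-linear time. In: Proc. STOC.

[2] Belazzougui, D., Zhang, Q., 2016. Edit distance: sketching, streaming, and document exchange. In: Proc. FOCS.

[3] Bhattacharya, S., Koucký, M., 2023. Locally consistent decomposition of strings with applications to edit distance sketching. In: Proc. STOC.

[4] Bogolyubov, N. N., 1939. Sur quelques propriétés arithmétiques des presque-périodes. Ann. Chaire Phys. Math. Kiev 4.

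[5] Braverman, M., 2010. Polylogarithmic independence fools AC⁰ circuits. Journal of the ACM 57 (5).

[6] Broder, A., 1997. On the resemblance and containment of documents. In: Proc. Compression and Complexity of Sequences.

[7] Calinescu, G., Karloff, H., Rabani, Y., 2001. Approximation algorithms for the 0-extension problem. In: Proc. SODA.

[8] Calvo-Zaragoza, J., de la Higuera, C., Oncina, J., 2016. Computing the expected edit distance from a string to a PFA. In: Proc. CIAA.

[9] Chakraborty, D., Goldenberg, E., Koucký, M., 2016. Streaming algorithms for embedding and computing edit distance in the low distance regime. In: Proc. STOC.

[10] Charikar, M., 2002. Similarity estimation techniques from rounding algorithms. In: Proc. STOC.

[11] Cormode, G., Muthukrishnan, S., 2007. The string edit distance matching problem with moves. ACM Transactions on Algorithms 3 (1).

[12] Farhadi, A., Hajiaghayi, M., Rubinstein, A., Seddighin, S., 2020. Asymmetric streaming algorithms for edit distance and LCS. arXiv:2002.11342.

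[13] Fine, N. J., Wilf, H. S., 1965. Uniqueness theorems for periodic functions. Proc. American Mathematical Society 16.

[14] Kleinberg, J., Tardos, É., 2002. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. Journal of the ACM 49 (5).

[15] Kociumaka, T., Porat, E., Starikovskaya, T., 2021. Small-space and streaming pattern matching with k edits. In: Proc. FOCS.

[16] Koucký, M., Saks, M., 2024. Almost linear size edit distance sketch. arXiv:2406.11225.

[17] Kushilevitz, E., Ostrovsky, R., Rabani, Y., 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM Journal on Computing 30 (2).

[18] OpenAI, 2026. Edit distance in ℓ₁: matching bounds up to constants in the exponent. Preprint, github.com/openai/math.

[19] Ostrovsky, R., Rabani, Y., 2007. Low distortion embeddings for edit distance. Journal of the ACM 54 (5).

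[20] Porat, B., Porat, E., 2009. Exact and approximate pattern matching in the streaming model. In: Proc. FOCS.

[21] Schleimer, S., Wilkerson, D., Aiken, A., 2003. Winnowing: local algorithms for document fingerprinting. In: Proc. SIGMOD.

[22] Xu, H., Povey, D., Mangu, L., Zhu, J., 2011. Minimum Bayes Risk decoding and system combination based on a recursion for edit distance. Computer Speech and Language 25 (4).
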